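\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Matching bounds on the Natarajan dimensions\\ of neural networks with few non-linear nodes}
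\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Natarajan dimension measures the difficulty of learning a multi-class function class. Jin (2022) bounded it by $\cO(dp^2)$ for $d$-class neural networks with $p$ hidden weights and binary, linear or ReLU activations, and asked how far the dependence on $d$ can be improved. We show that, with $k$ non-linear nodes and $n$ nodes in the last hidden layer, the largest Natarajan dimension is $\Theta(nd+pk+p\log\min\{n,d\})$. The last term does not need any non-linearity. Two-dimensional locally connected \emph{linear} networks attain it, and their Natarajan dimension can be of order $W\log W$ with $W$ weights in total. The upper bound holds at every depth, and rests on a count of sign patterns that does not involve the degree of the network polynomials. For $n\ge5$ we also determine the order of the largest graph dimension.
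\end{abstract}

\section{Backgrounds}

A classifier chosen by empirical risk minimization is reliable when the sample is large compared with the complexity of the class it is chosen from. For a parametric class, the first guess at this complexity is the number of parameters. Neural networks can exceed this guess, and the known examples do so through their non-linear activations. With two classes there is no other way, because a network with only linear activations classifies by a halfspace. We show that with many classes there is a second source of excess complexity, and we determine its size.

\subsection{Natarajan dimension}

We use the two multi-class versions of the VC dimension introduced by \citet{natarajan}.

\begin{definition}
Let $\cH$ be a class of functions from $\mathcal X$ to $\{1,\dots,d\}$. Points $x_1,\dots,x_N$ are \emph{N-shattered} if there are labels $a_i<b_i$ such that every vector in $\prod_i\{a_i,b_i\}$ equals $(h(x_i))_{i\le N}$ for some $h\in\cH$. They are \emph{G-shattered} if there are labels $a_i$ such that every vector in $\{0,1\}^N$ equals $(\ind\{h(x_i)=a_i\})_{i\le N}$ for some $h\in\cH$. The largest such $N$ are the Natarajan dimension $d_N(\cH)$ and the graph dimension $d_G(\cH)$, respectively.
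\end{definition}

One has $d_N\le d_G=\cO(d_N\log d)$ \citep{bendavid}. The sample complexity of PAC learning is bounded from below in terms of $d_N$ and from above in terms of $d_G$ \citep{daniely11}.

\citet{jin} proved $d_N=\cO(dp^2)$ for networks with an arbitrary layered structure, $p$ weights outside the output layer, and any mixture of binary, linear and ReLU nodes. That paper asks whether the dependence on $d$ can be sharpened. Some dependence is forced, since the output layer has its own $nd$ weights, where $n$ is the width of the last hidden layer. The strongest improvement one could hope for is that these weights account for the whole cost of having $d$ classes. We show that this fails. Many classes also increase the capacity of the \emph{hidden} weights, by an amount of order $\log\min\{n,d\}$ per weight in the worst case. The results are stated in Section~\ref{sec:nn} and proved in Section~\ref{sec:proof}.

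\subsection{Growth functions}

Both directions of our analysis count the patterns that a class realizes on a finite set. For upper bounds, a shattered set of size $N$ carries $2^N$ patterns. For lower bounds we use the following converse.

\begin{lemma}[\citealp{sauer,shelah}]\label{lem:sauer}
Let $\cY\subseteq\{\pm1\}^m$, and let $s\ge1$ be the size of a largest set of coordinates on which $\cY$ realizes every sign vector. Then $|\cY|\le(em/s)^s$.
\end{lemma}

All constants in $\cO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise.

\subsection{Related work}

For two classes and $W$ weights, \citet{maass} constructed threshold networks of VC dimension $\Omega(W\log W)$. Mixing threshold and linear nodes gives $\Omega(W^2)$ \citep{koiran}; see also \citet{sontag} and \citet{bmm}. \citet{bhlm} proved nearly tight bounds in terms of depth, and the tight bound $\Theta(WU)$ for $U$ units. Their $U$ counts every hidden unit, whereas our $k$ does not count the linear ones.

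For many classes, scores that are linear in $W$ parameters have Natarajan dimension at most $W$, although the graph dimension can be larger \citep{daniely14}. A single output layer has Natarajan dimension $\Theta(nd)$ \citep{daniely12}, and \citet{liu} recently found the exact value for distinct class weight vectors. The scores of a linear network with $L$ layers are polynomials of degree $L$ in the weights, so the sign pattern bound of \citet{warren}, used as in \citet{goldberg}, gives $d_N=\cO(W\log L)$. We know of no earlier superlinear lower bound for these networks. A similar logarithm separates the upper and lower bounds of \citet{khavari} for tensor networks.

Our proofs borrow several ideas. The upper bound compares only the two candidate labels at each point, as in \citet{daniely14}, and enumerates activation patterns, as in \citet{sontag} and \citet{jin}. It gives each intermediate quantity its own variable, as in \citet{benor}, and counts regions through critical points of a sum of logarithms, as in \citet{catanese}. The paths in our main construction are a variant of the digital line segments of \citet{christ}. The guiding example for that construction is coin weighing \citep{erdos}, in which $m$ sums determine $\Omega(m\log m)$ bits.

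\section{Neural network function class}\label{sec:nn}

We work in the model of \citet{jin}. A \emph{structure} $S$ has an input layer $0$, hidden layers $1,\dots,L-1$ with $L\ge2$, and an output layer $L$. It prescribes a set of edges between adjacent layers, each carrying its own real weight. It also prescribes for each hidden node one of the activations $z$ (linear), $\ind\{z>0\}$ (binary) or $z\ind\{z>0\}$ (ReLU). A node applies its activation to the weighted sum of its incoming values, which we call its \emph{pre-activation}. The $d\ge2$ output nodes are linear and fully connected to the last hidden layer. Their values are the \emph{scores}. The network predicts the class of highest score, with ties going to the smallest label.

Let $\Pi_S$ be the class of functions obtained as the weights vary. We write
\begin{itemize}
\item $p$ for the number of hidden weights, that is, weights not entering the output layer;
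\item $n$ for the number of nodes in the last hidden layer;
\item $k$ for the number of non-linear (binary or ReLU) nodes;
\item $W=p+nd$ for the total number of weights.
\end{itemize}

\subsection{An upper bound that holds at every depth}

The following theorem applies to each individual structure.

\begin{theorem}\label{thm:upper}
Every structure $S$ satisfies
\begin{align*}
d_N(\Pi_S)&\le 200\,W+16\,pk+8\,p\log_2\min\{n,d,L\},\\
d_G(\Pi_S)&\le 200\,W+16\,pk+14\,W\log_2 d .
\end{align*}
\end{theorem}

Since one may assume $n,k\le p$, the first bound is never worse than $\cO(dp^2)$. Its main feature is that $L$ can be replaced by $n$ or $d$ in the logarithm. For example, with a fixed number of classes the dimension is $\cO(p(k+1))$, however many linear nodes and layers there are. An argument that uses only the degrees of the network polynomials leaves a term $p\log L$. We use instead the fact that, once the activations are fixed, the same linear system describes the network on all inputs.

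\subsection{Neural network function class with linear activations}

We next show that the logarithm in Theorem~\ref{thm:upper} is present in a standard architecture, namely a convolutional network with untied weights and linear activations.

Fix a number of channels $c$, a depth $H$, and an image size $M$ that is a multiple of $H+1$. The structure $S(M,H,c)$ is as follows. Each of the layers $0,\dots,H$ has $c$ nodes at every pixel of the torus $\ZZ_M^2$. For layers $0,\dots,H-1$, every node at pixel $z$ feeds every node at the four pixels $z+\{0,1\}^2$ of the next layer. Layer $H+1$ is a pooling layer with $c$ nodes at each point of $\ZZ_{H+1}^2$, and channel $i$ at pixel $z$ of layer $H$ feeds channel $i$ at $z \bmod (H+1)$. The output layer follows, and all nodes are linear. Thus
\[
p=4c^2M^2H+cM^2,\qquad n=c(H+1)^2,\qquad k=0,\qquad L=H+2 .
\]

\begin{theorem}\label{thm:local}
For all $c\ge2$, $H\ge16$, multiples $M$ of $H+1$, and $d\ge c(H+1)^2$,
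\[
d_N(\Pi_{S(M,H,c)})=\Theta(p\log H+nd).
\]
In particular, for $c=2$, $M=(H+1)^2$ and $d=n$, the Natarajan dimension is $\Theta(W\log W)$.
\end{theorem}

For the last statement, note that these choices give $nd\le p$ and $W=\Theta(H^5)$.

\begin{remark}
Both the many classes and the second spatial dimension are needed. With $d=2$ the same structure classifies by halfspaces, so its dimension is at most $cM^2=\cO(p/H)$. If $\ZZ_M^2$ is replaced by $\ZZ_M$, the product of the $H$ local layers is a banded matrix with $\cO(p)$ entries. It can be replaced by a single layer with $\cO(p)$ weights, and Theorem~\ref{thm:upper} with $L=3$ gives $d_N=\cO(W)$ for every $d$.
\end{remark}

\subsection{Neural network function class with binary and ReLU activations}

Together with some simpler constructions, Theorem~\ref{thm:local} shows that every term in Theorem~\ref{thm:upper} is needed.

\begin{theorem}\label{thm:sharp}
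Let $2\le n\le p$, $0\le k\le p$ and $d\ge2$. Let $S$ range over the $d$-class structures with at most $p$ hidden weights, at most $n$ nodes in the last hidden layer, and at most $k$ non-linear nodes.
\begin{enumerate}
\item[(a)] $\max_S d_N(\Pi_S)=\Theta\big(nd+pk+p\log\min\{n,d\}\big)$.
\item[(b)] If $k=0$ and the depth is restricted to at most $L\ge2$, then $\max_S d_N(\Pi_S)=\Theta\big(nd+p\log\min\{n,d,L\}\big)$.
\item[(c)] If $n\ge5$, then $\max_S d_G(\Pi_S)=\Theta\big((p+nd)\log d+pk\big)$.
\end{enumerate}
The lower bounds use only binary and linear nodes.
\end{theorem}

The theorem therefore applies to both network families of \citet{jin}, with and without ReLU nodes.

\begin{remark}
Take $n=d\le\sqrt p$, so that the output layer holds at most half of the weights. Part (a) then gives $\Theta(W(k+\log d))$. In this sense, having $d$ classes is worth as much as having $\log d$ non-linear nodes. The two dimensions separate when the last hidden layer is narrow: for $n=5$, $k=0$ and $d\le p$, their maxima are $\Theta(p)$ and $\Theta(p\log d)$.
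\end{remark}

\begin{remark}
The weights are unrestricted, as in \citet{jin}, and our constructions make no claim about margins. We do not determine the joint dependence on $L$ and $k$ when $k>0$, or the largest graph dimension when $n\le4$.
\end{remark}

\section{Technical proofs}\label{sec:proof}

Symbols other than the parameters of a structure are local to each subsection.

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the affine form, due to \citet{liwang}, of the root count of \citet{bernstein}.

\begin{lemma}\label{lem:bkk}
Let $K_1,\dots,K_m\subset\RR^m$ be lattice polytopes containing the origin. Let $f_1,\dots,f_m$ be polynomials in $m$ variables such that the exponent vectors of $f_l$ lie in $K_l$. Then the number of isolated common zeros in $\mathbb C^m$ is at most the coefficient of $t_1\cdots t_m$ in $\vol(t_1K_1+\dots+t_mK_m)$.
\end{lemma}

The next lemma takes the place of Warren's bound. The vector $u$ in it may have very high degree in $w$, but only the number of its coordinates enters the estimate.

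\begin{lemma}\label{lem:count}
Let $\omega=(w,v,v')$ range over $\RR^p\times\RR^m\times\RR^{m'}$, where $p\ge1$, $m,m'\ge0$ and $W=p+m+m'$. Let $A(w)$ be a $D\times D$ matrix, $D\ge0$, with entries affine in $w$ and $\det A\equiv1$. Let $b(w,v')\in\RR^D$ be affine, and put $u(\omega)=A(w)^{-1}b(w,v')$. Let $F_1,\dots,F_R$ be real polynomials in $(w,u,v)$, of degree at most $\delta\ge1$ in $w$, at most one in $u$, and at most one in $v$. Put $P_r(\omega)=F_r(w,u(\omega),v)$. Then the vector $(\ind\{P_r(\omega)>0\})_{r\le R}$ takes at most
\[
\Big(\frac{e\delta(2D+R+W)}{p}\Big)^{p}\Big(\frac{e(R+W)}{W}\Big)^{2W}
\]
values.
\end{lemma}

\begin{proof}
Choose one $\omega$ for each value. After subtracting a small positive constant from every $F_r$, these points give the same values and no $P_r$ vanishes at any of them. It therefore suffices to count the sign vectors on $U=\{\omega:\prod_rP_r(\omega)\ne0\}$.

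By Sard's theorem, the map $\Psi(\omega)=\omega-\sum_r\nabla P_r(\omega)/P_r(\omega)$ on $U$ has a regular value $\omega^0$. On the open set where a given sign vector occurs, the function
\[
\sum_r\ln|P_r(\omega)|-\tfrac12\|\omega-\omega^0\|^2
\]
tends to $-\infty$ at the boundary and at infinity. It has a maximizer, which solves $\Psi(\omega)=\omega^0$. The Jacobian of $\Psi$ is invertible there, so this solution is isolated even among complex solutions.

Introduce variables $u,\lambda\in\mathbb C^D$ and $\mu\in\mathbb C^R$, and consider the square system
\begin{align}
A(w)u&=b(w,v'),\label{eq:s1}\\
A(w)^\top\lambda&=\textstyle\sum_r\mu_r\nabla_uF_r,\label{eq:s2}\\
\mu_rF_r(w,u,v)&=1 &&(r\le R),\label{eq:s3}\\
\omega_l-\omega^0_l&=\textstyle\sum_r\mu_r\partial_lF_r+\lambda^\top\big(\partial_lb-(\partial_lA)u\big)&&(l\le W).\label{eq:s4}
\end{align}
Here $\partial_l$ is the derivative in $\omega_l$ with $u$ held fixed. Equations \eqref{eq:s1}--\eqref{eq:s3} force $\prod_rP_r(\omega)\neq0$ and determine $u,\lambda,\mu$ from $\omega$. The derivative of $u(\omega)$ in $\omega_l$ is $A^{-1}(\partial_lb-(\partial_lA)u)$, so \eqref{eq:s4} then reads $\Psi(\omega)=\omega^0$. Hence each sign vector gives its own isolated solution of the system.

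To apply Lemma~\ref{lem:bkk}, split the variables into the blocks $w$, $(u,v')$ and $(\lambda,\mu,v)$. Write $\Delta_j$ for the convex hull of $0$ and the unit vectors of $\RR^j$. For the first two blocks take $X=\delta\Delta_p$ and $Y=\Delta_{D+m'}$. For the third, let $Z$ be the convex hull of the exponents of the monomials $1,\lambda_j,\mu_r,v_j,\mu_rv_j$. It arises from $\Delta_R\times\Delta_m$ by forming a pyramid of height one $D$ times. The volumes of $X,Y,Z$, each multiplied by the factorial of its dimension, are therefore $\delta^p$, $1$ and $\binom{R+m}{m}$.

The exponents in \eqref{eq:s1} lie in $X\times Y\times\{0\}$. Those in \eqref{eq:s2} lie in $X\times\{0\}\times Z$, because $\nabla_uF_r$ involves neither $u$ nor $v'$. Those in \eqref{eq:s3} and \eqref{eq:s4} lie in $X\times Y\times Z$. The volume in Lemma~\ref{lem:bkk} thus factors over the blocks, and the required coefficient is $\delta^p\binom{R+m}{m}B$. Here $B$ counts the partitions of the equations into sets $I_X,I_Y,I_Z$ of sizes $p$, $D+m'$ and $D+R+m$, such that $I_Z$ has no equation from \eqref{eq:s1} and $I_Y$ has none from \eqref{eq:s2}.

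There are at most $\binom{2D+R+W}{p}$ choices of $I_X$. Suppose it contains $j\le p$ equations from \eqref{eq:s1}. The other $D-j$ belong to $I_Y$, which must then be completed by $j+m'\le W$ of the $R+W$ equations \eqref{eq:s3}--\eqref{eq:s4}. Both $\binom{R+W}{j+m'}$ and $\binom{R+m}{m}$ are at most $(e(R+W)/W)^W$, and the lemma follows.
\end{proof}

We turn to the theorem. A non-output node that meets no hidden edge is either an unused input or has value zero. We delete such nodes, which leaves at most $2p$ non-output nodes. We may assume $p,n\ge1$, since otherwise the prediction is constant. Put $s=\min\{n,d,L\}$, fix inputs $x_1,\dots,x_N$ with $N\ge200W$, and let $\Lambda=6e\,4^ksN/p$.

\paragraph{Frozen networks.}
Let $\beta\in\{0,1\}^k$ be indexed by the non-linear nodes. In the network \emph{frozen at $\beta$}, a binary node $a$ outputs $\beta_a$, and a ReLU node $a$ outputs $\beta_a$ times its pre-activation. Set $\gamma_a=1$ for linear hidden nodes, $\gamma_a=\beta_a$ for ReLU nodes, and $\gamma_a=0$ for binary nodes. Given a \emph{target} node $\tau$, define numbers $u_a^{\beta,\tau}$, one for each non-output node $a$, by
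\begin{equation}\label{eq:back}
u^{\beta,\tau}_a-\sum_{a\to a',\ a'\text{ hidden}}w_{aa'}\gamma_{a'}u^{\beta,\tau}_{a'}=w_{a\tau},
\end{equation}
where $w_{a\tau}=0$ if there is no edge from $a$ to $\tau$. Thus $u_a^{\beta,\tau}$ is a sum over the paths from $a$ to $\tau$, and the frozen pre-activation of $\tau$ on input $x$ is
\begin{equation}\label{eq:pre}
\sum_{a\text{ input}}x_au_a^{\beta,\tau}+\sum_{a\text{ binary}}\beta_au_a^{\beta,\tau}.
\end{equation}
The matrix of \eqref{eq:back} is unitriangular and involves only hidden weights. The system does not depend on $x$. Stacking these systems for all $\beta$ and at most $k+s$ targets gives a system as in Lemma~\ref{lem:count}, with $D\le2^k(k+s)\,2p\le2\cdot4^ksp$.

\paragraph{Activation patterns.}
The activation pattern of a weight vector records, for every $x_i$, which non-linear nodes have positive pre-activation. By induction over the layers, it is determined by which of the quantities \eqref{eq:pre} are positive, over all $x_i$, all $\beta$ and all non-linear $\tau$. These are $R\le4^kN$ linear functions of $u$, and they involve no output weight. Lemma~\ref{lem:count} with $m=m'=0$ and $\delta=1$ shows that there are at most $\Lambda^{3p}$ activation patterns.

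\paragraph{Comparisons of scores.}
Suppose the $x_i$ are N-shattered with labels $a_i<b_i$. If the prediction at $x_i$ is one of these two labels, then it is $b_i$ exactly when the score of $b_i$ exceeds that of $a_i$. So these $N$ comparisons take $2^N$ values. Fix an activation pattern, so that each $x_i$ is processed by a fixed frozen network. The $N$ score differences fit Lemma~\ref{lem:count} in one of three ways.
\begin{itemize}
\item If $s=d$, the targets are the output nodes, the output weights form $v'$, and $\delta=1$. Each score is linear in $u$ by \eqref{eq:pre}.
\item If $s=n$, the targets are the last hidden nodes, the output weights form $v$, and $\delta=1$. Each score is affine in $u$ and linear in $v$.
\item If $s=L$, we take $D=0$, the output weights form $v$, and $\delta=L$.
\end{itemize}
In each case $\delta(2D+N+W)\le6\cdot4^ksN$, so the comparisons take at most $\Lambda^p(2eN/W)^{2W}$ values. We sum over activation patterns and use $(eN/p)^p\le(eN/W)^W$ to get
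\begin{equation}\label{eq:final}
2^N\le\Lambda^{4p}(2eN/W)^{2W}\le(6\cdot4^ks)^{4p}(2eN/W)^{6W}.
\end{equation}
As $N\ge200W$, the last factor is at most $2^{N/2}$. Hence $N\le21p+16pk+8p\log_2s$, which proves the first bound.

Suppose instead that the $x_i$ are G-shattered. Whether the prediction at $x_i$ equals $a_i$ is decided by $d-1$ comparisons. Taking $R=N(d-1)$ in the last step multiplies the right side of \eqref{eq:final} by at most $d^{p+2W}\le d^{3W}$. This adds $6W\log_2d$ to the bound on $N$, and the second bound follows from $s\le d$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:local}}

The upper bound is Theorem~\ref{thm:upper}, and the main task is the lower bound $\Omega(p\log H)$. We choose the weights so that one path dominates the response of a pool to an input node. This path rotates a pair of channels through a sum of adjustable angles. We then find combinations of six paths that cancel outside a short range of layers. A combination that survives on about $4^j$ layers detects changes of size $2^{-j}$ in the angles. The next lemma shows that the information obtained at different scales adds up.

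\begin{lemma}\label{lem:scales}
Let $(\chi_q)_{q\in\cQ}$ be a finite family of vectors in $\ZZ^E$, with $E$ finite. Call $\pm\chi_{q_1}\pm\dots\pm\chi_{q_6}$ a \emph{probe} if its six terms are linearly independent. For $j=2,\dots,J$, let $V_j$ be a family of probes such that every $v\in V_j$ satisfies
\[
4^j\le\|v\|^2\le3\cdot4^j,\qquad \sum_{v'\in V_j}\ip{v}{v'}^2\le K\,16^j .
\]
Put $R=\sum_j|V_j|$. Then there is $\cQ_0\subseteq\cQ$ with $|\cQ_0|\ge\kappa R$, where $\kappa>0$ depends only on $K$, such that every vector in $\{\pm1\}^{\cQ_0}$ equals $(\sign\cos\ip{\chi_q}{\theta})_{q\in\cQ_0}$ for some $\theta\in\RR^E$. Here $\sign0=0$.
\end{lemma}

\begin{proof}
Discard the indices that occur in no probe, so that $|\cQ|\le6R$. Let $\cY$ be the set of vectors in $\{\pm1\}^{\cQ}$ of the form $(\sign\cos\ip{\chi_q}{\theta})_q$. We bound $|\cY|$ from below.

For $v\in V_j$ write $\bar v=2^{-j}v$, and let $B_j=\sum_{v\in V_j}\bar v\bar v^\top$. Then $\tr B_j\ge|V_j|$ and $\tr B_j^2\le K|V_j|$, so the eigenvalues above $2K$ sum to at most $|V_j|/2$. Let $P_j$ be the orthogonal projection onto the remaining eigenspaces. For all real coefficients $t_v$,
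\begin{equation}\label{eq:proj}
\sum_{v\in V_j}\|P_j\bar v\|^2\ge\frac{|V_j|}2,\qquad
\Big\|\sum_{v\in V_j}t_vP_j\bar v\Big\|^2\le2K\sum_{v\in V_j}t_v^2 .
\end{equation}
Let $\phi$ be uniform on $[0,2\pi]^E$ and let $\xi_2,\dots,\xi_J$ be standard Gaussian in $\RR^E$, all independent. Put
\[
\theta=\phi+\sum_l2^{-l}\xi_l,\qquad \theta_{<j}=\phi+\sum_{l<j}2^{-l}\xi_l,\qquad Y_q=\sign\cos\ip{\chi_q}{\theta}.
\]
Then $Y\in\cY$ almost surely. For $y\in\cY$ and a probe $v$, let $y_v$ be the product of the six entries of $y$ indexed by the terms of $v$. Define
\[
Z(y)=-\sum_j\sum_{v\in V_j}y_v\,\sin\big(\ip{v}{\theta_{<j}}\big)\,\ip{P_j\bar v}{\xi_j}.
\]

Fix $y$. Given $\phi$ and $(\xi_l)_{l<j}$, the $j$-th inner sum is a centered Gaussian, of variance at most $2K|V_j|$ by \eqref{eq:proj}. Hence $\EE e^{tZ(y)}\le e^{t^2KR}$ for $t>0$. Summing over $y$, applying Jensen's inequality and optimizing $t$ gives
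\begin{equation}\label{eq:max}
\EE Z(Y)\le\EE\max_{y\in\cY}Z(y)\le2\sqrt{KR\ln|\cY|}.
\end{equation}

Now fix $v\in V_j$ and condition on all the $\xi_l$. The six angles $\ip{\chi_{q_1}}{\theta_{<j}},\dots,\ip{\chi_{q_6}}{\theta_{<j}}$ are independent and uniform modulo $2\pi$, because every nontrivial integer combination of the six vectors is a nonzero integer vector. For a uniform angle $\alpha$ and a fixed $\gamma$,
\[
\EE\big[\sign\cos(\alpha+\gamma)\,e^{\mp\ii\alpha}\big]=\tfrac2\pi\, e^{\pm\ii\gamma}.
\]
Multiplying six such identities and taking imaginary parts, we obtain
\[
\EE\big[-Y_v\sin\ip{v}{\theta_{<j}}\ \big|\ \xi\big]=(2/\pi)^6\sin\gamma_v,\qquad \gamma_v=\sum_{l\ge j}2^{j-l}\ip{\bar v}{\xi_l}.
\]
The Gaussian variable $\gamma_v$ has variance at most $3\cdot\frac43=4$. Gaussian integration by parts gives
\[
\EE\big[\ip{P_j\bar v}{\xi_j}\sin\gamma_v\big]=\|P_j\bar v\|^2\,\EE\cos\gamma_v\ge e^{-2}\|P_j\bar v\|^2 .
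\]
By \eqref{eq:proj}, $\EE Z(Y)\ge(2/\pi)^6e^{-2}R/2$, and then \eqref{eq:max} yields $\ln|\cY|=\Omega(R/K)$. Let $s$ be as in Lemma~\ref{lem:sauer}. Then $(s/R)\ln(6eR/s)=\Omega(1/K)$, so $s/R$ is bounded below in terms of $K$.
\end{proof}

\paragraph{Step 1: dominant paths.}
Let $T=4^J$ be the largest power of four not exceeding $H$, so that $J\ge2$. We let layers $T+1,\dots,H$ copy their inputs, and set the pooling weights to one. Put $b=\lfloor c/2\rfloor$ and $r=\lceil b/2\rceil$, so that $2r-1\le b$.

Pair the real channels into $b$ complex channels, ignoring a leftover one. Identify complex channel $i\in\{0,\dots,b-1\}$ at pixel $(z_1,z_2)$ with the \emph{site} $(bz_1+i,z_2)$ of $G=\ZZ_{bM}\times\ZZ_M$. Multiplication by a complex number is a real $2\times2$ matrix. So at each time $t=0,\dots,T-1$, the structure lets a site $z$ feed the sites $z+(\sigma,\epsilon)$, for $0\le\sigma\le2r-1$ and $\epsilon\in\{0,1\}$, with arbitrary complex multipliers. All other weights in these layers are set to zero. The complex \emph{pools} are indexed by $\bar G=\ZZ_{b(H+1)}\times\ZZ_{H+1}$, and each sums over a fiber of the quotient map $G\to\bar G$. The total displacement of a path lies in $[0,bT]\times[0,T]$, so it is determined by the starting site and the final pool.

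Let $\rev$ be the permutation of $\{0,\dots,T-1\}$ that reverses the $2J$ binary digits. Give the step $(\sigma,\epsilon)$ at time $t$ the cost
\[
\sum_{l=0}^{\sigma-1}\big(lT+\rev(t)\big)+\epsilon\rev(t).
\]
A path with displacement $(A_1,A_2)$ pays a sum of $A_1$ distinct nonnegative integers for its first coordinate, and a sum of $A_2$ distinct nonnegative integers for its second. These two sets of integers determine the path. So a path for which they are $\{0,\dots,A_1-1\}$ and $\{0,\dots,A_2-1\}$ is the unique cheapest path with its start and displacement.

A \emph{query} is a triple $q=(\rho,z,a)$ with $0\le\rho<r$, $z\in G$ and $a\in\{0,\dots,T\}^2$. Its path is the cheapest one from $z$ with displacement $(2\rho T+a_1,a_2)$, and $y(q)$ is the pool in which it ends. At time $t$ this path takes the step $(2\rho+\ind\{\rev(t)<a_1\},\ind\{\rev(t)<a_2\})$. With $e_1,e_2$ the unit vectors, its position before that step is $z+2\rho te_1+g_a(t)$, where
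\[
g_a(t)_i=\big|\{0\le t'<t:\rev(t')<a_i\}\big|,\qquad i=1,2 .
\]

Let $E=\{0,\dots,r-1\}\times\{0,\dots,T-1\}\times G$, and let $\chi_q\in\{0,1\}^E$ be the indicator of the set $\{(\rho,t,z+g_a(t)):0\le t<T\}$. Given $\theta\in\RR^E$ and $\eta>0$, assign to the step $(\sigma,\epsilon)$ from site $\zeta$ at time $t$ the multiplier
\[
\eta^{\text{cost}}\exp\big(\ii\,\theta(\rho,t,\zeta-2\rho te_1)\big),\qquad \rho=\lfloor\sigma/2\rfloor .
\]
The response of pool $y(q)$ to a unit input at $z$ is a sum over paths. If $C_q$ is the cost of the cheapest, this response is
\begin{equation}\label{eq:dominant}
\eta^{C_q}\big(e^{\ii\ip{\chi_q}{\theta}}+o(1)\big)\qquad(\eta\to0).
\end{equation}

\paragraph{Step 2: probes.}
Fix $\rho$ and write $\chi(z,a)$ for $\chi_{(\rho,z,a)}$. Take $0\le t_1<t_2\le T-2$ and put $a=(\rev(t_1),\rev(t_2))$. Then $g_{a+e_i}(t)=g_a(t)+e_i\ind\{t>t_i\}$. The table lists six signed vectors, with the position of each at time $t$ relative to $z+g_a(t)$.
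\begin{center}
\begin{tabular}{llccc}
\toprule
 & vector & $t\le t_1$ & $t_1<t\le t_2$ & $t>t_2$\\
\midrule
1 & $+\chi(z+e_2,a+e_1)$ & $e_2$ & $e_1+e_2$ & $e_1+e_2$\\
2 & $-\chi(z+e_2,a)$ & $e_2$ & $e_2$ & $e_2$\\
3 & $-\chi(z,a+e_1)$ & $0$ & $e_1$ & $e_1$\\
4 & $-\chi(z+e_1,a+e_2)$ & $e_1$ & $e_1$ & $e_1+e_2$\\
5 & $+\chi(z+e_1,a)$ & $e_1$ & $e_1$ & $e_1$\\
6 & $+\chi(z,a+e_2)$ & $0$ & $0$ & $e_2$\\
\bottomrule
\end{tabular}
\end{center}
All three time ranges are nonempty. In a linear relation among the six vectors, the middle range forces coefficients 1, 2 and 6 to vanish. The first range then eliminates coefficient 3, and the last range eliminates 4 and 5. So the sum $v$ of the six signed vectors is a probe. It vanishes in the first and last ranges, and
\begin{equation}\label{eq:probe}
v=\sum_{\epsilon\in\{0,1\}^2}(-1)^{\epsilon_1+\epsilon_2}\ind_{\Gamma(z+\epsilon)},\qquad
\Gamma(z)=\{(\rho,t,z+g_a(t)):t_1<t\le t_2\}.
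\end{equation}
The four sets are disjoint, so $\|v\|^2=4(t_2-t_1)$.

For $2\le j\le J$ put $h=4^j$. Let $V_j$ consist of these probes for all $\rho$, all $z\in G$, all integers $0\le u<T/h$, and all
\[
t_1\in uh+\{0,\dots,2^j-1\},\qquad t_2\in uh+h/2+\{0,\dots,2^j-1\}.
\]
Then $|V_j|=rT|G|$. Since $2^j\le h/4$, we have $t_2\le T-2$ and $h\le\|v\|^2\le3h$.

\paragraph{Step 3: overlaps.}
Probes in $V_j$ with different $\rho$ or different $u$ have disjoint supports, so we fix both. As $t_1$ and $t_2$ vary, only their $j$ lowest digits change. Hence $a$ runs once through a $2^j\times2^j$ grid with mesh $T/2^j$. Write $\Gamma_a(z)$ for the set in \eqref{eq:probe}. Each element of $\Gamma_a(z)$ lies in $\Gamma_{a'}(z')$ for at most one $z'$, so
\begin{equation}\label{eq:l1}
\sum_{z'\in G}|\Gamma_a(z)\cap\Gamma_{a'}(z')|\le h .
\end{equation}

Suppose $\|a-a'\|_\infty=mT/2^j$ with $m\ge1$. We claim that
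\begin{equation}\label{eq:linf}
|\Gamma_a(z)\cap\Gamma_{a'}(z')|\le4\cdot2^j/m\qquad\text{for all }z,z'.
\end{equation}
By symmetry assume $a_i-a'_i=mT/2^j$. The $i$-th coordinate of $g_a(t)-g_{a'}(t)$ is
\[
f(t)=\big|\{0\le t'<t:a'_i\le\rev(t')<a_i\}\big| .
\]
At all times that contribute to the intersection, $f(t)$ has the same residue modulo $M$. As $0\le f\le T<M$, it has the same value. The interval $[a'_i,a_i)$ contains an aligned dyadic interval of length $2^l\ge(a_i-a'_i)/4$. The preimage of this dyadic interval under $\rev$ is a residue class modulo $T/2^l$. So the nondecreasing function $f$ increases at least once in any $T/2^l$ consecutive steps, and takes each value at most $T/2^l\le4\cdot2^j/m$ times. This proves \eqref{eq:linf}.

For each $m$ there are at most $8m$ grid points $a'$ at that distance from $a$. By \eqref{eq:l1} and \eqref{eq:linf},
\[
\sum_{a',z'}|\Gamma_a(z)\cap\Gamma_{a'}(z')|^2\le h^2+\sum_{m=1}^{2^j-1}8m\cdot h\cdot\frac{4\cdot2^j}{m}\le33h^2 .
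\]
By \eqref{eq:probe}, $\ip{v}{v'}$ is a signed sum of $16$ such intersection sizes. The Cauchy--Schwarz inequality gives $\sum_{v'\in V_j}\ip{v}{v'}^2\le16^2\cdot33h^2$. Lemma~\ref{lem:scales} now applies with an absolute constant $K$. It provides a set $\cQ_0$ of queries with
\[
|\cQ_0|=\Omega\big((J-1)rT|G|\big)=\Omega(c^2M^2H\log H)=\Omega(p\log H),
\]
on which the numbers $\cos\ip{\chi_q}{\theta}$ take every pattern of nonzero signs.

\paragraph{Step 4: from signs to classes.}
We reserve two sites to tell the output layer which pool to read. Choose $z'\in G$ uniformly and put $z''=z'+e_2$. Their pools $y'$ and $y''$ are distinct. Discard a query if its path visits $z'$ or $z''$, or if it ends in $y'$ or $y''$. This has probability at most $2(T+1)/|G|+2/|\bar G|<1/2$. Fix $z'$ so that the set $\cQ_1$ of remaining queries contains at least half of $\cQ_0$.

At every time, give the step $(0,0)$ out of $z'$ or $z''$ the multiplier one, and the other steps out of these sites the multiplier zero. A signal that reaches a reserved site now stays there. For $q\in\cQ_1$, this removes some paths from the response in \eqref{eq:dominant}, but not the cheapest one, so \eqref{eq:dominant} still holds.

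Let $\Phi_y(x)$ be the real part of pool $y$ on input $x$, which is the value of a last hidden node. Let $\delta_z$ be the unit input at site $z$. For each sign vector on $\cQ_1$, choose $\theta$ from Lemma~\ref{lem:scales} and then a small $\eta$, so that the numbers $\Phi_{y(q)}(\delta_z)$, for $q=(\rho,z,a)\in\cQ_1$, have these signs. This gives finitely many settings of the hidden weights.

Number the pools by a bijection $\nu:\bar G\to\{1,\dots,|\bar G|\}$. Since $d\ge2|\bar G|$, we can assign two classes $(y,+)$ and $(y,-)$ to each pool $y\notin\{y',y''\}$. Give them the scores
\[
\pm\Phi_y+2\nu(y)\Phi_{y'}-\nu(y)^2\Phi_{y''},
\]
and give all other classes the score zero. To the query $q=(\rho,z,a)$ associate the input
\[
x_q=\delta_z+\Lambda\big(\nu(y(q))\,\delta_{z'}+\delta_{z''}\big).
\]
At $x_q$, the score of $(y,\pm)$ is $\Lambda\big[\nu(y(q))^2-(\nu(y)-\nu(y(q)))^2\big]$ plus a term that does not depend on $\Lambda$. Fix one $\Lambda$ so large that, for all $q\in\cQ_1$ and all the chosen settings, the two highest scores are those of $(y(q),\pm)$. They differ by $2\Phi_{y(q)}(\delta_z)$. The inputs $x_q$ are therefore N-shattered, and $d_N=\Omega(p\log H)$.

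\paragraph{Step 5: the output layer.}
If the local layers copy their inputs, the last hidden layer can be given any value $x\in\RR^n$. It remains to recall the known fact that an output layer on $\RR^n$, $n\ge2$, N-shatters $(n-1)\lfloor d/2\rfloor$ points. Take the points $(\nu,1,z)$, where $1\le\nu\le\lfloor d/2\rfloor$ and $z$ is zero or a standard basis vector of $\RR^{n-2}$. Give class $(\nu,\pm)$ the score $3(2\nu x_1-\nu^2x_2)\pm\ell_\nu(x_2,\dots,x_n)$, and a leftover class the score zero. The linear form $\ell_\nu$ can take arbitrary values $\pm1$ on the $n-1$ linearly independent vectors $(1,z)$. The prediction at $(\nu,1,z)$ is then $(\nu,\sign\ell_\nu(1,z))$. Hence $d_N=\Omega(nd)$ as well. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, it suffices to attain each term by some admissible structure.

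\paragraph{The terms $p$ and $nd$.}
One linear hidden node with $p$ inputs N-shatters the $p$ standard basis vectors: let classes 1 and 2 have its value and its negative as scores, and let the others have score zero. One hidden layer that copies $n\le p$ inputs gives $\Omega(nd)$ by Step 5 above. Both structures are linear and have $L=2$.

\paragraph{The logarithmic term in (a) and (b).}
Let $s=\min\{n,d\}$ in (a) and $s=\min\{n,d,L\}$ in (b), so that $s\le p$. If $s$ is below an absolute constant, the term $p$ suffices. Otherwise put $H=\lfloor s^{1/4}\rfloor\ge16$. Then $H+2$, $2(H+1)^2$ and $(16H+2)(H+1)^2$ are all at most $s$. Let $M$ be the largest multiple of $H+1$ with $(16H+2)M^2\le p$. The structure $S(M,H,2)$ is admissible and has at least $p/4$ hidden weights. Theorem~\ref{thm:local} gives $d_N=\Omega(p\log s)$.

\paragraph{The term $pk$.}
This is the bit extraction method of \citet{koiran} and \citet{bmm}. We include it because our model has neither biases nor skip connections. We may assume $k\ge50$. Put $m=\lceil p/2\rceil$ and $s=\lfloor k/50\rfloor$, and take the inputs $(e_i,1,j,2^{-j})\in\RR^{m+3}$ for $1\le i\le m$ and $1\le j\le s$. Given bits $b_{ij}$, one node of the first layer computes
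\[
\rho=\sum_{t=1}^sb_{it}2^{-t}+2^{-s-1}
\]
from $e_i$. The four values $\rho,1,j,2^{-j}$ are passed on by linear nodes. For $t=1,\dots,s$, three successive layers compute
\[
\alpha=\ind\{t+\tfrac12-j>0\},\qquad \beta=\ind\{\rho-2^{-t}-\alpha>0\},\qquad \rho\leftarrow\rho-2^{-t}\beta .
\]
Each round uses $18$ weights and two binary nodes. It removes the $t$-th digit of $\rho$ if $t<j$, and does nothing if $t\ge j$. A last hidden node computes $\rho-2^{-j}$, which is positive if $b_{ij}=1$ and negative otherwise. The structure has $m+18s+5\le p$ hidden weights and $2s\le k$ non-linear nodes, and it N-shatters $ms=\Omega(pk)$ points. This completes (a) and (b).

\paragraph{The graph dimension.}
Since $d_G\ge d_N$, it remains to attain $nd\log d$ and $p\log d$ for large $d$. In both constructions class 1 has score zero, and we shatter the event that class 1 is predicted.

With a hidden layer that copies an input $(x,1)\in\RR^n$, this event is an arbitrary intersection of $d-1$ closed halfspaces in $\RR^{n-1}$. By \citet[Theorem 1]{csikos}, intersections of $t$ halfspaces in $\RR^m$ have VC dimension $\Omega(mt\log t)$ for $m\ge4$. As $n\ge5$, this gives $\Omega(nd\log d)$.

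For the other term we place points on a paraboloid, an idea used by \citet{naszodi} for translates of a convex body. Let $s=\lfloor\frac12\log_2d\rfloor$ and $m=\lfloor(p-3)/2\rfloor\ge p/6$, and take the inputs $(e_i,1,j,j^2)$ for $1\le i\le m$ and $1\le j\le s$. Given integers $a_1,\dots,a_m\in[0,2^s)$, a linear hidden layer with $2m+3$ weights computes $(1,j,a_i,j^2+a_i^2)$. For each pair $(j',a')$ with $1\le j'\le s$ and $0\le a'<2^s$ such that the $j'$-th binary digit of $a'$ is zero, use one class with score
\[
\tfrac12-(j-j')^2-(a_i-a')^2 .
\]
This score is linear in the four hidden values, and at most $s2^s\le d-1$ such classes are needed. All remaining classes have score zero. Class 1 is then predicted exactly when the $j$-th digit of $a_i$ is one. So $ms=\Omega(p\log d)$ points are G-shattered, which proves (c). \hfill$\square$

\end{document}
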